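\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dig}{\operatorname{dig}}
\newcommand{\Zt}{\tilde Z}
\newcommand{\Wt}{\tilde W}
\newcommand{\Nq}{\textup{(N$_q$)}}
\newcommand{\Np}{\textup{(N$_p$)}}
\newcommand{\Nqo}{\textup{(N$_q^\circ$)}}

\title{Modulated Contrastive Proxies: One Smooth Scalar per Modality\\
Preserves Completeness for Any Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal causal inference relies on proxies that are \emph{complete}, so that no function of the unmeasured confounder is hidden from them. Contrastive Proxy Forests (CPF) of Hong, Gao and Liu compress high-dimensional records into a few such proxies. Their completeness is proved for a linear factor model, with as many proxies as factors, and for a $K$-state confounder, with $K-1$ proxies. For a general continuous confounder the guarantee is only approximate. We show that this gap is real, with a smooth model in which no finite set of canonical functions is complete. We then close it with one scalar per modality. Under a mild condition on the noise in the record, an arbitrarily small random modulation of any smooth learned head is almost surely exactly complete whenever the record is. This holds for any confounder and any pool size, and the record may drive the treatment. For noise of dimension $q$, the encoder preserves $L^2$-completeness at every H\"older smoothness below $1+q/2$. Above $1+q/2$, there are models in which no encoder can drop even one coordinate. For $L^1$-completeness the threshold is exactly $1$. The guarantee survives rounding. In a polynomial regime, $O(\log J)$ bits per modality retain $J$ canonical correlations up to a factor $J^{1+o(1)}$, and this factor is optimal.
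\end{abstract}

\section{Introduction}

Proximal causal inference \citep{miao,cui} corrects for an unmeasured confounder $L$ with a treatment-side and an outcome-side proxy. The proxies must obey exclusion restrictions, and they must be complete for $L$. Clinical notes and waveforms are natural candidates, but they have to be compressed before a proximal estimator can use them. A compression fixed in advance keeps exclusion. The difficulty is to keep completeness.

\citet{cpf} gave a proxy learner with such a guarantee. Their method, CPF, learns the leading canonical functions of the two modalities on an unlabeled pool. Their Proposition~1 and Theorem~4 prove that a sufficient summary inherits completeness, and they obtain finitely many complete proxies in two cases (Table~\ref{tab}). In the first, the dictionary is linear in $L$ with independent additive noise. In the second, $L$ has finitely many states. In both, the treatment side needs the record to be independent of the treatment given $L$ and the covariates, which excludes a note that influences the decision. They list continuous confounders and heteroscedastic noise as cases where completeness is only approximate.

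\begin{table}[t]
\centering\small
\caption{Guarantees of exact completeness for learned proxies. The first three rows are from \citet{cpf} and concern population canonical directions. The last row holds for every finite pool.}
\label{tab}
\begin{tabular}{@{}llcc@{}}
\toprule
Result & Model & Proxies per side & Record may drive $A$\\
\midrule
Proposition 1(c)(i) & linear factors, additive noise & $\dim L$ & no\\
Proposition 1(c)(ii) & $K$ latent states & $K-1$ & no\\
Theorem 4(f) & compact cross-modal operator & infinite in general & no\\
\midrule
\textbf{Theorem~\ref{thm:main} here} & any $L$, noise condition \Nqo & $\mathbf 1$ & \textbf{yes}\\
\bottomrule
\end{tabular}
\end{table}

Counting proxies is meaningful only if the encoder is constrained. Interleaving the digits of a record stores it in one real number, but that map is discontinuous and needs at least one bit for each coordinate it reports. We therefore ask for an encoder that is smooth and whose guarantee survives rounding.

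The construction rests on one observation. Completeness concerns the \emph{distribution} of a proxy given $L$, so no single unit has to report every feature of its record. It is enough that each unit reports one faint bit about one feature, and the noise already in the record can choose which. We store these bits in the low-order digits of a learned head by adding small, fast ripples to it. We make three contributions.
\begin{itemize}
\item \textbf{Exact completeness from one scalar.} Finitely many canonical functions can fail for a scalar confounder (Theorem~\ref{thm:fail}). One modulated head has exactly the null space of the raw record, for any confounder (Theorem~\ref{thm:main}).
\item \textbf{Stability at the optimal cost.} A logarithmic number of bits preserves approximate bridges and canonical correlations. The loss in the canonical correlations is optimal up to logarithmic factors (Theorem~\ref{thm:stable}).
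\item \textbf{Sharp smoothness thresholds.} In the worst case, the number of proxies needed jumps from one to the full dimension of the record. The jump occurs at smoothness $1+q/2$ for $L^2$-completeness and at $1$ for $L^1$-completeness (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Related work}

\textbf{Learning proxies.} The closest work is \citet{cpf}, whose setting and two-stage design we adopt. \citet{tang} learn proxy representations with mutual-information objectives and leave conditions for their validity open. \citet{jung} learns a balancing representation and assumes a form of completeness for an uncompressed held-out block. The full set of canonical functions is a minimal sufficient statistic \citep{xu}, and contrastive encoders are approximately sufficient \citep{lin}. \citet{meunier} show how canonical correlations govern the error of two-stage estimators with spectral features, which motivates Theorem~\ref{thm:stable}(c).

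\textbf{Completeness and compression.} Familiar sufficient conditions use exponential families or additive noise, with a proxy at least as large as the latent variable \citep{newey,vollmer}. \citet{andrews} shows that completeness is generic among distributions. Here the distribution is fixed and the encoder is random. Lossless analog compression \citep{alberti,baranski} recovers the record itself, so its guarantees ask for more coordinates than the intrinsic dimension of the record.

\textbf{Borrowed ideas.} Reporting a bounded feature through one biased bit is standard in locally private estimation \citep{duchi}. Replacing external randomness by randomness in the data goes back to \citet{dww}. Our ripples use pulse-width modulation and dithering \citep{gray}, and adding them at increasing frequencies follows \citet{nash} and \citet{kuiper}. Lemma~\ref{lem:equi} uses the Fourier averaging over directions of \citet{kaufman}. The bound on cell means in Theorem~\ref{thm:stable}(d) is a standard one, used for example by \citet{barnes}.

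\section{Problem setup}\label{sec:setup}

A unit has covariates $X$, a binary treatment $A$, an outcome $Y=Y(A)$, records $M_z,M_w$, and a latent variable $L$. All take values in standard Borel spaces. We write $M\in\R^p$ for either record. Tokens may be coded as indicators, and $X$ may be appended to $M$. Encoders depend only on an unlabeled pool and a random seed $\theta$, both independent of the unit. Expectations $\E$ hold the pool and seed fixed, and $\E_\theta$ averages over the seed.

\textbf{The two requirements.} The proximal condition (P) is
\[
M_z\perp(Y(0),Y(1),M_w)\mid A,L,X,\qquad M_w\perp(A,M_z)\mid L,X .
\]
A censoring time can be carried along with the outcomes. A \emph{stratum} is a value of $(A,X)$. From now on, probabilities and the norms $\|\cdot\|_t$ are conditional on a stratum. A proxy $S$ is \emph{$L^t$-complete} if, in almost every stratum, $\|g(L)\|_t<\infty$ and $\E[g(L)\mid S]=0$ imply $g(L)=0$. \citet{cpf} use $t=1$, and $t=2$ is the usual assumption with square-integrable bridges \citep{miao,cui}. All results also hold with strata defined by $X$ alone. In either case (P) makes the two records independent given $L$ within a stratum.

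\textbf{The noise condition.} Let $T=\arctan M$, taken coordinatewise. Let $(M',T')$ be a copy of $(M,T)$ that is independent of it given $L$. For $q>0$, condition \Nq{} states that almost every stratum has a finite $\nu$ with
\[
P(\|T-T'\|_\infty\le\rho)\le\nu^2\rho^q\qquad\text{for all }\rho>0 .
\]
In words, two records of the same latent state are rarely very close. We call $q$ the dimension of the noise. The weaker condition \Nqo{} counts only pairs in which neither $M$ nor $M'$ is an atom of the law of $M$.

\textbf{The noise condition in practice.} Every discrete record satisfies \Nqo. If $q$ bounded coordinates have a bounded joint density given $L$, then \Nq{} holds. For $q=1$ it is enough that one coordinate $M_1$ has finite variance and a density bounded by some $B$ given $L$. Indeed, the conditional density $k$ of $T_1$ then has $\int k^2\le B\,\E[1+M_1^2\mid L]$, and $P(|T_1-T_1'|\le\rho\mid L)\le2\rho\int k^2$. The noise may be heteroscedastic and non-additive, and the noisy coordinates need not be known.

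\textbf{Smoothness.} Let $[f]_k$ be the supremum of the operator norm of $\nabla^kf$. The norm $\|f\|_{C^\gamma}$ is $\sum_{k\le\lfloor\gamma\rfloor}[f]_k$, plus the $(\gamma-\lfloor\gamma\rfloor)$-H\"older seminorm of $\nabla^{\lfloor\gamma\rfloor}f$ when $\gamma$ is not an integer. We call $f\in C^\infty(\R^p)$ \emph{regular} if $[f]_k<\infty$ for all $k\ge1$. Linear heads are regular.

\section{Method: Modulated Contrastive Proxies}

\textbf{Head and features.} The pool supplies a regular head $s_0$, such as the first CPF variate of a linear dictionary. It also supplies finitely many regular features bounded by $1$, such as bounded versions of the estimated canonical functions. We list these first, followed by $\cos(\xi^\top m)$ and $\sin(\xi^\top m)$ for all $\xi\in\mathbb Q^p$. Call the list $\psi_1,\psi_2,\dots$. Feature $i$ has weight $w_i=1/(4i\log^2(i+1))$, so that $\sum_iw_i\le1$.

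\textbf{Scales.} Fix $0<\gamma<1+q/2$ and $\eps>0$. Put
\[
r=\lceil\gamma\rceil,\qquad \bar\gamma=\max(\gamma,1),\qquad
b=\Big\lceil\frac{q+3}{1+q/2-\bar\gamma}\Big\rceil,\qquad \kappa=\lceil b\bar\gamma\rceil+2 .
\]
Layer $j\ge1$ has $N_j$ slots, frequency $\omega_j$, tilt $\delta_j$ and amplitude $\mu_j$, given by
\[
N_j=2^{\kappa^{j-1}},\qquad \omega_j=N_j^b,\qquad \delta_j=\frac{\eps_0}{2pN_j},\qquad
\mu_j=\begin{cases}\eps_0j^{-2}\omega_j^{1-\gamma},&\gamma\ge1,\\ \eps_0,&\gamma<1.\end{cases}
\]
The constant $\eps_0\le1/16$ is chosen in Lemma~\ref{lem:smooth}. Fix a smooth bump $\beta$ with compact support in $(0,1)$ such that $0\le\beta\le1$, $\beta=1$ on $[1/4,3/4]$ and $|\beta'|\le8$.

\textbf{Slots.} Feature $i$ is \emph{active} in layer $j$ if $w_iN_j\ge1$ and $[\psi_i]_k\le N_j$ for $1\le k\le r$. Every feature is active in all late layers. An active feature owns $n_{ji}=\lfloor w_iN_j\rfloor\ge w_iN_j/2$ residue classes modulo $N_j$, and no class has two owners. For $n\in\Z$, let $\Psi_{j,n}$ be the feature that owns the class of $n$, or zero if there is none.

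\begin{algorithm}[h]
\caption{Modulated proxy for one modality}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} head $s_0$ and features $\psi_i$ from the pool; parameters $q,\gamma,\eps$
\FOR{$j=1,2,\dots$}
\STATE Draw $\theta_j\in\R^p$ with independent coordinates of density proportional to $\beta$
\STATE Tilt: $v_j(m)=s_{j-1}(m)+\delta_j\,\theta_j^\top\arctan m$
\STATE Ripple: $s_j(m)=v_j(m)+(\mu_j/\omega_j)\sum_{n\in\Z}\Psi_{j,n}(m)\,\beta(\omega_jv_j(m)-n)$
\ENDFOR
\STATE \textbf{Output:} the encoder $s=\lim_js_j$ and the proxy $S=s(M)$
\end{algorithmic}
\end{algorithm}

The seed $\theta=(\theta_j)$ is drawn once, so $S$ is a deterministic function of the record. Running Algorithm~\ref{alg} on each side gives scalars $\Zt$ and $\Wt$. Neither $A$ nor $Y$ is used.

\section{Theory}

Theorem~2 of \citet{cpf} shows that proxies computed by maps of the pool and seeds inherit both parts of (P). Exclusion therefore holds for $(\Zt,\Wt)$, and the results below concern completeness. Constants $C$ in the statements depend only on $q,\gamma,\eps,\beta$ and $[s_0]_1,\dots,[s_0]_r$. Complete proofs are in Appendix~\ref{app}.

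\subsection{Canonical functions do not suffice}

The canonical functions and correlations are the singular system of $g\mapsto\E[g(M_w)\mid M_z]$ on centered functions.

\begin{theorem}[Failure of linear heads]\label{thm:fail}
For every $p\ge2$ there is a model satisfying \textup{(P)} and \Np{} with the following properties. The confounder is uniform on $[0,1]$. Both records are $L^1$-complete and have $C^\infty$ conditional densities on $[0,1]^p$ with values in $[1/2,3/2]$. \textup{(a)} No finite set of canonical functions is $L^\infty$-complete. \textup{(b)} Neither is any set of $d<p$ functions that are linear in the record or lie in the closed span of the canonical functions.
\end{theorem}

An infinite pool and unrestricted nonlinear heads thus do not repair the contrastive solution, whatever its dimension. The next theorem applies to this model.

\subsection{Modulation preserves completeness}

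\begin{theorem}[One scalar is exactly complete]\label{thm:main}
Let $0<\gamma<1+q/2$ and $\eps>0$. For every pool and seed, the encoder of Algorithm~\ref{alg} satisfies $\|s-s_0\|_{C^\gamma}\le\eps$. Assume \Nqo. For every pool and almost every seed, in almost every stratum,
\[
\E[g(L)\mid S]=0\quad\Longleftrightarrow\quad\E[g(L)\mid M]=0 .
\]
This holds simultaneously \textup{(a)} for all $g\in L^2$, \textup{(b)} for all $g\in L^t$ and $t>1$ if $\gamma=1$, and \textup{(c)} for all $g\in L^1$ if $\gamma<1$. In each sense, $S$ is complete if and only if $M$ is.
\end{theorem}

The key step concerns a short block of digits of $S$ at the scale of layer $j$. Given $L$, this block behaves like a uniformly random slot $n$, followed by a bit with mean $\frac12+\mu_j\Psi_{j,n}(M)$. The signal $\mu_j$ is about $\omega_j^{1-\gamma}$. The departure from uniformity is about $\omega_j^{-q/2}$. The signal dominates when $\gamma<1+q/2$.

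The argument works within a stratum, so the record may drive the treatment. It uses neither sufficiency nor the other modality. Exact completeness comes from the Fourier features, which is why a poor pool cannot break it. Learning matters for the conditioning, through the features that receive large weights.

\begin{corollary}[No identifying information is lost]\label{cor}
Assume \textup{(P)}, and \Nq{} for both records. For almost every seed, the following hold in almost every stratum. \textup{(a)} If $Y-h(M_w)\in L^2$, then $\E[Y-h(M_w)\mid\Zt]=0$ if and only if $\E[Y-h(M_w)\mid M_z]=0$. \textup{(b)} For all $i,i'$ and rational $y$,
\[
\E\big[\psi^z_i(M_z)\psi^w_{i'}(M_w)1\{Y\le y\}\big]
=\lim_{j\to\infty}\E\big[H^z_{ji}(\Zt)H^w_{ji'}(\Wt)1\{Y\le y\}\big],
\]
where the step functions $H_{ji}$, defined in Appendix~\ref{app:channel}, do not depend on the unknown law.
\end{corollary}

The left sides in (b) determine the law of $(M_z,M_w,Y)$. Any effect identified from the raw records can therefore be computed from the law of $(X,A,Y,\Zt,\Wt)$. No bridge function has to be assumed for the compressed proxies.

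\subsection{The guarantee survives rounding}

\begin{theorem}[Stable completeness]\label{thm:stable}
Fix a stratum in which \Nq{} holds. There is a function $\Xi$ of the seed, with $\E_\theta\Xi\le C(1+\nu p^{q/2})$, for which the following holds for all $J\ge1$ and $0<\eta\le1$. Put
\[
R=2+\max_{i\le J,\ 1\le k\le r}[\psi_i]_k+\frac{1+\Xi}{w_J\eta},\qquad
\Lambda=\begin{cases}C,&\gamma<1,\\ C(\log\log 8R)^2,&\gamma=1,\\ CR^C,&\gamma>1.\end{cases}
\]
Let $S^*$ be any function of the record with $|S^*-S|\le\eps_0R^{-\kappa^2}$.
\begin{enumerate}
\item[\textup{(a)}] \emph{Bridges.} If $h=\sum_{i\le J}c_i\psi_i$ and $\sum_ic_i^2/w_i\le1$, there is a function $\tilde h$, linear in $c$, with
\[
\|\tilde h(S^*)\|_2\le\Lambda,\qquad \big\|\E[\tilde h(S^*)-h(M)\mid L]\big\|_2\le\eta .
\]
\item[\textup{(b)}] \emph{Completeness.} For every $g\in L^2$,
\[
\Big(\sum_{i\le J}w_i\,\E[g(L)\psi_i(M)]^2\Big)^{1/2}\le\Lambda\,\big\|\E[g(L)\mid S^*]\big\|_2+\eta\,\|g(L)\|_2 .
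\]
\item[\textup{(c)}] \emph{Canonical correlations.} Assume \textup{(P)}, and \Nq{} on both sides. Let $\varsigma>0$ be the $k$-th singular value of the cross-covariance matrix of the first $J$ features of the two sides. Take $\eta=\varsigma\sqrt{w_J}/(6J)$. Then the $k$-th canonical correlation of $(S_z^*,S_w^*)$ is at least $w_J\varsigma/(2\Lambda_z\Lambda_w)$.
\item[\textup{(d)}] \emph{Optimality.} For every $J$ there is a model on $[0,1]^J$ with conditional densities in $[1/2,3/2]$, $J$ canonical correlations equal to $\sigma=(4J)^{-2}$, and canonical functions bounded by $\sqrt3$. In this model, any two proxies with at most $N$ values each have $J$-th canonical correlation at most $6\sigma\log N/J$.
\end{enumerate}
\end{theorem}

The proxy $S^*$ may be computed with $O(\log\log 8R)$ layers and $O(\log R)$ binary places. Parts (a)--(c) apply to the features actually learned from a finite pool.

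To read (c), let $\gamma=1$ and let the first $J$ features be the top canonical functions divided by a fixed constant. Suppose that their Lipschitz constants, the range of $s_0(M)$, $p$, $\nu$ and $1/\sigma_J$ are polynomial in $J$, where $\sigma_J$ is the $J$-th canonical correlation of the records. Then, with probability at least $0.99$, two proxies of $O(\log J)$ bits have $J$-th canonical correlation at least $\sigma_J/J^{1+o(1)}$. Fewer than $\log_2J$ bits give zero, and by (d) the factor $J$ cannot be improved beyond logarithms.

\subsection{The smoothness cannot be improved}

\begin{theorem}[Sharp thresholds]\label{thm:sharp}
Let $p\ge2$ and $0<q\le p$. In each case below there is a model satisfying \textup{(P)}, with $L^1$-complete records in $[0,1]^p$, in which the conclusion holds for all $d<p$.
\begin{enumerate}
\item[\textup{(a)}] Given $\gamma>1+q/2$, condition \Nq{} holds and no $C^\gamma$ map into $\R^d$ gives an $L^2$-complete proxy.
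\item[\textup{(b)}] Condition \Np{} holds and no $C^1$ map into $\R^d$ gives an $L^1$-complete proxy.
\item[\textup{(c)}] The record has no noise and no $C^1$ map into $\R^d$ gives an $L^\infty$-complete proxy.
\end{enumerate}
\end{theorem}

These bounds apply even to a learner that knows the whole model. Part (a) matches Theorem~\ref{thm:main}(a), and part (b) matches Theorem~\ref{thm:main}(b,c). Part (c) shows that differentiable encoders need some noise.

\section{Discussion}

The number of proxies needed for completeness is not set by the dimension of the confounder. It is set by the smoothness of the encoder relative to the noise of the record. Each added dimension of noise allows half a derivative more. Modality-specific variation, which contrastive learning discards, is thus what lets one smooth scalar carry many features. The scalar can also be appended to CPF's proxies. Adding a coordinate never destroys completeness, so the combined proxy has the completeness guarantees of both papers.

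\textbf{Limitations.} The results are theoretical, and we report no experiments. The constants $b$ and $\kappa$ are large, so the precision bound is asymptotic. Stage~2 must use the decoders $H_{ji}$ or resolve their scale, which a default forest is not shown to do. Theorem~\ref{thm:stable} gives approximate bridges, not exact ones. Invariance to style holds only up to $\eps$, and only if $s_0$ has it. The exceptional null set of seeds depends on the law. The endpoint $\gamma=1+q/2$ remains open. As in CPF, exclusion and completeness of the raw records are assumptions.

\appendix
\section{Complete proofs}\label{app}

\subsection{The encoder is smooth}

Write $\Delta_j=s_j-v_j$ for the ripple. The tilt of layer $j$ is bounded by $\delta_jp\pi/2\le\eps_0/N_j$, and $|\Delta_j|\le\eps_0/\omega_j\le\eps_0/N_j$. Hence $s_j$ converges uniformly, and
\begin{equation}\label{eq:tail}
\sup|s-s_j|\le4\eps_0/N_{j+1}.
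\end{equation}

\begin{lemma}[Smoothness]\label{lem:smooth}
If $\eps_0$ is small enough in terms of $\eps,\gamma,q,\beta$ and $K_0=1+\max_{1\le k\le r}[s_0]_k$, then $\|s-s_0\|_{C^\gamma}\le\eps$ for every seed.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\eps_0$. The tilt of layer $j$ has $C^r$ norm at most $C_0\eps_0/N_j$, and $\sum_j1/N_j\le1$. It remains to bound the ripples.

\emph{The case $\gamma\ge1$.} We show by induction that $[v_j]_k\le K_0\omega_j^{k-1}$ for $1\le k\le r$. Suppose this holds for layer $j$. Then $[\omega_jv_j]_k\le K_0\omega_j^k$, and the chain rule gives $[\beta(\omega_jv_j-n)]_k\le C\omega_j^k$. Near any point at most one $n$ contributes to $\Delta_j$. Also $|\Psi_{j,n}|\le1$ and $[\Psi_{j,n}]_k\le N_j\le\omega_j^k$. Leibniz's rule gives
\begin{equation}\label{eq:ripple}
[\Delta_j]_k\le C_1\mu_j\omega_j^{k-1},\qquad 0\le k\le r,
\end{equation}
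where $C_1$ depends only on $K_0,r,\beta$. Since $\sum_i\mu_i\le2\eps_0$, the bound \eqref{eq:ripple} for layers $1,\dots,j$ yields
\[
[v_{j+1}]_k\le K_0-1+C_0\eps_0+2C_1\eps_0\,\omega_{j+1}^{k-1}\le K_0\omega_{j+1}^{k-1}
\]
once $(C_0+2C_1)\eps_0\le1$. The same line with $j=0$ starts the induction.

For $0<\alpha<1$, the $\alpha$-H\"older seminorm of $\nabla^kf$ is at most $(2[f]_k)^{1-\alpha}[f]_{k+1}^\alpha$. So \eqref{eq:ripple} gives $\|\Delta_j\|_{C^\gamma}\le C\mu_j\omega_j^{\gamma-1}=C\eps_0j^{-2}$.

\emph{The case $\gamma<1$.} Here $[\Delta_j]_1\le\eps_0(8[v_j]_1+1)$. As $\eps_0\le1/16$, this gives $[v_{j+1}]_1\le\frac32[v_j]_1+\frac18$, so $[v_j]_1\le2^jK_0$. Interpolating with $[\Delta_j]_0\le\eps_0/\omega_j$ gives $\|\Delta_j\|_{C^\gamma}\le C\eps_02^j\omega_j^{\gamma-1}$.

In both cases the bounds sum to at most $C\eps_0$, which is below $\eps$ for small $\eps_0$.
\end{proof}

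\subsection{Each layer imitates a randomized channel}\label{app:channel}

Fix a stratum. A \emph{weight} is a variable $V\in[0,1]$ of the unit such that
\begin{equation}\label{eq:weight}
\E\big[VV'1\{\|T-T'\|_\infty\le\rho\}\big]\le\nu^2\rho^q\qquad\text{for all }\rho>0,
\end{equation}
where $(V',T')$ is a copy of $(V,T)$ independent of it given $L$. Under \Nq{} every $V\in[0,1]$ is a weight. Under \Nqo{} the indicator that $M$ is not an atom is a weight.

\begin{lemma}[Equidistribution]\label{lem:equi}
Let $V$ be a weight and $\lambda>0$. Let $I(m)$ be an arc of $\R/\Z$ that depends measurably on $m$. Let $\vartheta$ have the law of $\theta_1$, and put
\[
D=\E\big[V\big(1\{\lambda\vartheta^\top T\in I(M)\}-|I(M)|\big)\mid L\big].
\]
Then $(\E_\vartheta\|D\|_2^2)^{1/2}\le C\nu\lambda^{-q/2}$, where $C$ depends only on $q$ and $\beta$.
\end{lemma}

\begin{proof}
Let $c_n(m)$ be the Fourier coefficients of the indicator of $I(m)$. Then $c_0=|I|$ and $|c_n|\le1/|n|$ for $n\ne0$. Put $D_n=\E[Vc_n(M)e^{2\pi in\lambda\vartheta^\top T}\mid L]$.

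The coordinates of $\vartheta$ are independent with a smooth compactly supported density. Keeping only the largest coordinate of $z$ gives $|\E_\vartheta e^{2\pi i\vartheta^\top z}|\le C(1+\|z\|_\infty)^{-q-1}$. Write $|D_n|^2$ as an expectation over the two copies and average over $\vartheta$. With $t=|n|\lambda$,
\begin{align*}
\E_\vartheta\|D_n\|_2^2&\le\frac C{n^2}\,\E\big[VV'(1+t\|T-T'\|_\infty)^{-q-1}\big]\\
&=\frac C{n^2}\int_0^\infty\frac{q+1}{(1+y)^{q+2}}\,\E\big[VV'1\{t\|T-T'\|_\infty\le y\}\big]\,dy
\le\frac{C\nu^2}{|n|^{2+q}\lambda^q}.
\end{align*}

The Fej\'er means of the indicator lie in $[0,1]$ and converge to it away from the endpoints. By \eqref{eq:weight}, $V1\{T=0\}=0$ almost surely. When $T\ne0$, almost every $\vartheta$ avoids the endpoints. By bounded convergence, $D$ is the $L^2$ limit of $\sum_{0<|n|<k}(1-|n|/k)D_n$ as $k\to\infty$. The triangle inequality and $\sum_{n\ne0}|n|^{-1-q/2}<\infty$ finish the proof.
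\end{proof}

Define the digit block $\dig_j(t)=\lfloor2\omega_jt\rfloor\bmod 2N_j$. The ideal channel of layer $j$ is
\[
Q_j(2n\mid m)=\frac{\frac12-\mu_j\Psi_{j,n}(m)}{N_j},\qquad
Q_j(2n+1\mid m)=\frac{\frac12+\mu_j\Psi_{j,n}(m)}{N_j},\qquad 0\le n<N_j .
\]

\begin{lemma}[Channel approximation]\label{lem:channel}
Let $V$ be a weight. There are functions $e_j\in[0,2]$ of the seed and $L$ such that, whenever $|S^*-S|\le\eps_0/N_{j+1}$,
\[
\sum_{y=0}^{2N_j-1}\Big|\E\big[V1\{\dig_j(S^*)=y\}\mid L\big]-\E\big[VQ_j(y\mid M)\mid L\big]\Big|\le e_j .
\]
Moreover $\Xi=\sum_jN_j\|e_j\|_2/\mu_j$ satisfies $\E_\theta\Xi\le C(1+\nu p^{q/2})$.
\end{lemma}

\begin{proof}
Drop the index $j$ from $N,\omega,\delta,\mu,\Psi$.

\emph{The ripple moves the midpoints of the slots.} For fixed $m$, let
\[
G_m(u)=u+\mu\sum_{n\in\Z}\Psi_n(m)\beta(u-n),
\]
so that $\omega s_j(m)=G_m(\omega v_j(m))$. Since $\mu\le1/16$, we have $G_m'\ge1/2$. The map $G_m$ fixes the integers and commutes with translation by $N$. Since $\beta=1$ on $[1/4,3/4]$, it sends $n+\frac12-\mu\Psi_n(m)$ to $n+\frac12$. Therefore $\dig_j(t)=y$ if and only if $G_m^{-1}(\omega t)$ lies, modulo $N$, in $I_y(m)$, where
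\[
I_{2n}=[n,\ n+\tfrac12-\mu\Psi_n),\qquad I_{2n+1}=[n+\tfrac12-\mu\Psi_n,\ n+1).
\]
The length of $I_y(m)$ is $NQ_j(y\mid m)$.

\emph{Later layers and rounding.} By \eqref{eq:tail}, $|S^*-s_j(M)|\le5\eps_0N^{-\kappa}$. As $G_m^{-1}$ is $2$-Lipschitz, $G_M^{-1}(\omega S^*)$ is within $\zeta=10\eps_0N^{b-\kappa}$ of $\omega v_j(M)$. Let $I_y^+$ and $I_y^-$ be the arcs of $\R/N\Z$ obtained by moving both endpoints of $I_y$ outward and inward by $\zeta$. They may be full or empty. Pointwise,
\[
1\{\omega v_j(M)\in I_y^-(M)\}\le1\{\dig_j(S^*)=y\}\le1\{\omega v_j(M)\in I_y^+(M)\}.
\]

\emph{The tilt.} We have $\omega v_j(M)/N=\omega s_{j-1}(M)/N+\lambda\theta_j^\top T$ with $\lambda=\eps_0N^{b-2}/(2p)$. Condition on $\theta_1,\dots,\theta_{j-1}$. The arcs $(I_y^\pm(m)-\omega s_{j-1}(m))/N$ do not depend on $\theta_j$, so Lemma~\ref{lem:equi} applies to them. Call their discrepancies $D_y^\pm$. Their lengths are within $2\zeta/N$ of $Q_j(y\mid m)$. The sum in the lemma is therefore at most
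\[
e_j=\min\Big\{2,\ \sum_y\big(|D_y^+|+|D_y^-|\big)+4\zeta\Big\},
\]
which does not depend on $S^*$. Lemma~\ref{lem:equi} gives $\E_\theta\|e_j\|_2\le C\nu N\lambda^{-q/2}+4\zeta$. Since $\mu\ge\eps_0j^{-2}N^{-b(\bar\gamma-1)}$,
\[
\frac{\E_\theta\|e_j\|_2}{\mu}\le Cj^2\Big(\nu p^{q/2}N^{1+q-b(1+q/2-\bar\gamma)}+N^{b\bar\gamma-\kappa}\Big)\le C(1+\nu p^{q/2})\frac{j^2}{N^2},
\]
by the choice of $b$ and $\kappa$. Multiply by $N_j$ and sum over $j$.
\end{proof}

The functions $e_j$ are jointly measurable in the seed, the stratum and $L$. By Fubini's theorem, almost every seed has $\Xi<\infty$ in almost every stratum.

\textbf{Decoders.} Let feature $i$ be active in layer $j$. For each slot $n$ that it owns, let $H_{ji}$ equal $N_j/(2\mu_jn_{ji})$ on the block $2n+1$ and the negative of this on the block $2n$. Let $H_{ji}$ be zero on all other blocks. We regard $H_{ji}$ as a function of $t\in\R$ through $\dig_j(t)$. Different features have disjoint supports. From $n_{ji}\ge w_iN_j/2$,
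\begin{equation}\label{eq:dec}
\sum_yH_{ji}(y)Q_j(y\mid m)=\psi_i(m),\qquad
\sum_yH_{ji}(y)^2Q_j(y\mid m)\le\frac1{2\mu_j^2w_i},\qquad
|H_{ji}|\le\frac1{\mu_jw_i}.
\end{equation}
With Lemma~\ref{lem:channel} this gives
\begin{equation}\label{eq:key}
\big|\E[V(H_{ji}(S)-\psi_i(M))\mid L]\big|\le\frac{e_j}{\mu_jw_i},\qquad \frac{\|e_j\|_2}{\mu_j}\le\frac{\Xi}{N_j}.
\end{equation}

\subsection{Theorem \ref{thm:main} and Corollary \ref{cor}. Exact completeness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The norm bound is Lemma~\ref{lem:smooth}. The implication from right to left is the tower property. For the converse, let $V$ indicate that $M$ is not an atom of its law in the stratum.

\emph{Atoms are separated.} Fix $m\ne m'$. If $s(m)=s(m')$, then \eqref{eq:tail} and $|\Delta_j|\le\eps_0/\omega_j$ give $|v_j(m)-v_j(m')|\le10\eps_0N_j^{-2}$ for all $j$. Given the earlier seeds, $v_j(m)-v_j(m')$ has a density bounded by $2/(\delta_j\|\arctan m-\arctan m'\|_\infty)$. The event therefore has probability $O(1/N_j)$ for every $j$, so it has probability zero. Apply Fubini's theorem to two independent draws of $M$ from the stratum. For almost every seed and stratum, the events $\{S=s(m)\}$ and $\{M=m\}$ then agree almost surely for every atom $m$.

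Fix such a seed and stratum, with $\Xi<\infty$ for the weight $V$. This choice does not involve $g$. Suppose that $\E[g(L)\mid S]=0$. Then $\E[g(L)1\{M=m\}]=0$ for every atom $m$. Consequently $\E[g(L)VH_{ji}(S)]=0$.

\emph{Decoding.} By \eqref{eq:key}, for each $i$ and all large $j$,
\[
\big|\E[g(L)\psi_i(M)]\big|=\big|\E[g(L)V\psi_i(M)]\big|\le\frac{\E[|g(L)|\,e_j]}{\mu_jw_i}.
\]
The right side tends to zero in each case. In (a) it is at most $\|g(L)\|_2\,\Xi/(w_iN_j)$. In (b) we may take $t\le2$, with conjugate exponent $t'\ge2$. Then $\|e_j\|_{t'}\le2(\Xi/N_j)^{2/t'}$ while $1/\mu_j=j^2/\eps_0$, and H\"older's inequality applies. In (c), $\mu_j$ is constant, $e_j\le2$ and $e_j\to0$ in probability, so dominated convergence applies.

Thus $\E[g(L)e^{i\xi^\top M}]=0$ for rational $\xi$, and by continuity for all $\xi$. A finite signed measure with vanishing Fourier transform is zero. Hence $\E[g(L)\mid M]=0$.
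\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Put $g(L)=\E[Y-h(M_w)\mid L]$. By (P), the two conditional expectations are $\E[g(L)\mid\Zt]$ and $\E[g(L)\mid M_z]$. Apply Theorem~\ref{thm:main}(a).

(b) Put $V=1\{Y\le y\}$. By (P), the expectation on the right is the $L^2$ inner product of $\E[H^z_{ji}(\Zt)\mid L]$ and $\E[VH^w_{ji'}(\Wt)\mid L]$. By \eqref{eq:key}, these converge in $L^2$ to $\E[\psi_i^z(M_z)\mid L]$ and $\E[V\psi^w_{i'}(M_w)\mid L]$. By (P) again, the inner product of the limits is the left side. Only countably many weights are used, so one null set serves for all.
\end{proof}

\subsection{Theorem \ref{thm:stable}. Stability}

In all examples from here on, $X$ is constant, $A$ and the potential outcomes are independent of everything else, and the two records are independent and identically distributed given $L$. Then (P) holds.

\begin{proof}
Take $\Xi$ from Lemma~\ref{lem:channel} with $V=1$. Let $j$ be the first layer with $N_j\ge R$. As $R>N_1$, we have $j\ge2$ and $N_{j-1}<R$. Hence $N_{j+1}<R^{\kappa^2}$, so the lemma applies to $S^*$. Also $j\le C\log\log8R$ and $\omega_j\le R^{b\kappa}$, so $1/\mu_j\le\Lambda$. The first $J$ features are active in layer $j$.

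(a) Put $\tilde h=\sum_{i\le J}c_iH_{ji}$. The supports are disjoint and $|c_i|\le\sqrt{w_i}$, so $|\tilde h|\le1/(\mu_j\sqrt{w_J})$. By Lemma~\ref{lem:channel}, \eqref{eq:dec} and $\Xi/N_j\le w_J\eta$,
\begin{gather*}
\big\|\E[\tilde h(S^*)-h(M)\mid L]\big\|_2\le\frac{\|e_j\|_2}{\mu_j\sqrt{w_J}}\le\eta,\\
\E\,\tilde h(S^*)^2\le\frac1{2\mu_j^2}+\frac{\|e_j\|_2}{\mu_j^2w_J}\le\frac{1/2+\mu_j\eta}{\mu_j^2}\le\Lambda^2 .
\end{gather*}

(b) By (a), $|\E[g(L)h(M)]|\le\Lambda\|\E[g(L)\mid S^*]\|_2+\eta\|g(L)\|_2$. Take the supremum over $\sum c_i^2/w_i\le1$.

(c) For a unit vector $c\in\R^J$, let $h_c=\sum_ic_i\psi_i$. Then $|h_c|\le\sqrt J$, and so $\varsigma\le J$. By (a), rescaled, $\|\tilde h_c(S^*)\|_2\le\Lambda/\sqrt{w_J}$, and the conditional means of $\tilde h_c(S^*)$ and $h_c(M)$ given $L$ differ by at most $\eta'=\varsigma/(6J)$ in $L^2$.

The records are independent given $L$, so a covariance between the two sides is the covariance of the conditional means. Replacing $(h^z_c,h^w_{c'})$ by $(\tilde h^z_c,\tilde h^w_{c'})$ therefore changes it by at most $2\sqrt J\eta'+\eta'^2\le\varsigma/2$. By Weyl's inequality, the cross-covariance matrix of the decoders has $k$-th singular value at least $\varsigma/2$.

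That matrix equals $U_z^*\mathcal TU_w$. Here $\mathcal T$ is the conditional expectation operator between centered functions of the two proxies, and $U$ sends $c$ to the centered version of $\tilde h_c(S^*)$. Since $\|U\|\le\Lambda/\sqrt{w_J}$, the claim follows from the min--max formula, which also defines the canonical correlations if $\mathcal T$ is not compact.

(d) Let $L$ be uniform on $J+1$ states, with centered orthonormal functions $\phi_1,\dots,\phi_J$. Let $f_i(m)=\sqrt3(2m_i-1)$. Give $M$ the density $1+(4J)^{-1}\sum_i\phi_i(L)f_i(m)$ on $[0,1]^J$. It lies in $[1/2,3/2]$ because $\sum_i\phi_i^2=J$. Then $M$ is uniform, and the cross-modal operator is $\sigma\sum_if_i\otimes f_i$.

Write $f=(f_1,\dots,f_J)$. Hoeffding's lemma gives $\E e^{u^\top f(M)}\le e^{3|u|^2/2}$. Let $z$ be the mean of $f(M)$ on an event of probability $\pi>0$. Jensen's inequality gives $\pi e^{u^\top z}\le e^{3|u|^2/2}$, and $u=z/3$ yields $|z|^2\le6\log(1/\pi)$. Hence a proxy $S$ with at most $N$ values has $\sum_i\|\E[f_i\mid S]\|_2^2\le6\log N$. The operator between two such proxies is $\sigma\sum_i\E[f_i\mid S_z]\otimes\E[f_i\mid S_w]$. Its trace norm is at most $6\sigma\log N$, which bounds $J$ times its $J$-th singular value.
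\end{proof}

\subsection{Theorem \ref{thm:fail}. Failure of linear heads}

\begin{proof}
Let $B$ be a small ball in the cube with center $m_0$, and write $z=m-m_0$. For $i\le p$ put $f_i(m)=\chi(z)z_i$, where $\chi(z)$ is a smooth radial bump supported in $B$. By symmetry the $f_i$ have mean zero and are orthogonal with equal norms. Scale $\chi$ so that the norms are $1$. For $i>p$ choose smooth $f_i$ with mean zero and norm $1$, supported in disjoint balls of the cube outside $B$.

Let $\phi_i(l)=\sqrt2\cos(\pi il)$. Given $L=l$, let $M$ have density
\[
1+\sum_{i\ge1}\lambda_i\phi_i(l)f_i(m).
\]
Choose $\lambda_1>\lambda_2>\dots>0$ so small that the sum converges in every $C^k$ and is bounded by $1/2$. The bounded density gives \Np. The record is uniform, and for integrable $g$,
\[
\E[g(L)\mid M]=\E g(L)+\sum_i\lambda_i\,\E[g(L)\phi_i(L)]\,f_i(M).
\]
This vanishes only if every cosine coefficient of $g$ does, so $M$ is $L^1$-complete. The cross-modal operator is $\sum_i\lambda_i^2f_i\otimes f_i$. Its canonical functions are the $f_i$, up to sign.

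(a) Let $S$ consist of finitely many $f_i$, and choose an omitted index $k>p$. Then $S=0$ on the support of $f_k$. For every bounded $h$, $\E[\phi_k(L)h(S)]=\lambda_kh(0)\int f_k=0$.

(b) On $B$, each coordinate of $S$ has the form $c+v^\top z$ or $\chi(z)v^\top z$. As $d<p$, some unit vector $u$ is orthogonal to all the $v$. Then $S$ is unchanged on $B$ by the reflection $z\mapsto z-2uu^\top z$. The bounded nonzero function $g=\sum_{i\le p}u_i\phi_i/\lambda_i$ has $\E[g(L)\mid M]=\chi(z)u^\top z$, which is supported in $B$ and odd under this reflection. Hence $\E[g(L)\mid S]=0$.
\end{proof}

\subsection{Theorem \ref{thm:sharp}. Sharp thresholds}

\begin{lemma}[A smooth compression hides a function]\label{lem:hide}
Let $s:(0,1)^p\to\R^d$ be $C^\gamma$, with $\gamma\ge1$ and $d<p$. After relabeling coordinates, there are an open set $U$ and a $C^\gamma$ map $F(m)=(F_0(m),m_p)$ that is a $C^1$ diffeomorphism of $U$ onto a box $O\times I$, such that $s$ is a function of $F_0$ on $U$. Moreover, there is a nonzero $f\in C^{\gamma-1}$ with compact support in $U$ such that $\int f\,h(s)=0$ for all bounded Borel $h$.
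\end{lemma}

\begin{proof}
Take a point where the rank of $Ds$ attains its maximum $k<p$. Choose $k$ components of $s$ with independent gradients there, and complete them by $p-k$ coordinate functions to a local diffeomorphism $F$. Restrict $F$ so that its image is a box. The rank of $Ds$ never exceeds $k$, so $s\circ F^{-1}$ has zero derivative in the last $p-k$ directions. It therefore does not depend on the last coordinate.

Take a nonzero $\chi\in C_c^\infty(O\times I)$ and put $f=(\partial_p\chi\circ F)\,|\det DF|$. The determinant has constant sign, so $f\in C^{\gamma-1}$. Changing variables gives $\int f\,h(s)=\int\partial_p\chi\cdot h(s\circ F^{-1})$. This vanishes on integrating over the last coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
On the cube, $\|T-T'\|_\infty\ge\frac12\|M-M'\|_\infty$, so the noise condition may be checked for $M$. Constants here may depend on $p$.

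(c) Let $M=L$ be uniform on the cube, and take $g=f$ from Lemma~\ref{lem:hide}.

(a) Choose $\alpha$ with $q/2<\alpha<\gamma-1$. Let $L$ be uniform on the torus $[0,1)^p$ and let $M=L+\sqrt\Gamma\,\xi\bmod1$. Here $\xi$ is standard Gaussian, $\Gamma$ is Gamma with shape $\alpha/2$ and scale $2$, and $L,\Gamma,\xi$ are independent.

Modulo $1$, the difference $M-M'$ has the law of $\sqrt{\Gamma_2}\,\xi$, with $\Gamma_2$ of shape $\alpha$. A wrapped Gaussian of variance $v$ has density at most $C(1+v^{-1/2})$. Using $q\le p$,
\[
P(\|M-M'\|_\infty\le\rho)\le\E\min\{1,C\rho(1+\Gamma_2^{-1/2})\}^p\le C\rho^q\big(1+\E\Gamma_2^{-q/2}\big).
\]
The expectation is finite because $\alpha>q/2$, so \Nq{} holds.

The map $g\mapsto\E[g(L)\mid M]$ multiplies the $n$-th Fourier coefficient by $(1+4\pi^2|n|^2)^{-\alpha/2}$. It is injective on $L^1$, and it maps $L^2$ onto the Sobolev space $H^\alpha$ of the torus. Given a $C^\gamma$ map $s$, the function $f$ of Lemma~\ref{lem:hide} lies in $C^{\gamma-1}\subset H^\alpha$. So $f(M)=\E[g(L)\mid M]$ for some nonzero $g\in L^2$. Since $M$ is uniform, $\E[g(L)\mid s(M)]=0$.

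(b) \emph{The model.} A \emph{face} is a closed $(p-1)$-dimensional axis-parallel box in the open cube with rational corners. List the faces as $E_1,E_2,\dots$, each infinitely often. Thicken $E_l$ in its normal direction to a slab $B_l'$ inside the cube. Choose the thickness at most $2^{-l}$ and so that $|B'_{l+1}|\le2^{-l-1}|B_l'|$. The sets $B_l=B_l'\setminus\bigcup_{k>l}B_k'$ are disjoint, and $|B_l|\ge(1-2^{-l})|B_l'|$.

Let $\pi_l=P(L=l)$ be proportional to $2^{-l}|B_l|$, and let $M$ be uniform on $B_L$. The record determines $L$, so it is $L^1$-complete. Condition \Np{} holds because $P(\|M-M'\|_\infty\le\rho)\le(2\rho)^p\sum_l\pi_l/|B_l|$.

\emph{Projected slabs generate $L^1$.} Given a $C^1$ map $s$, take $F$ and $U$ from Lemma~\ref{lem:hide}. Let $\mathcal I=\{l:B_l'\subset U\}$. For $l\in\mathcal I$, let $\varrho_l\in L^1(O)$ be the density of $F_0(M)$ given $L=l$. Fix a rational $c\in I$. The map $F_0(\cdot,c)$ is a diffeomorphism from the slice $U_c$ of $U$ onto $O$.

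For a closed rational box $E\subset U_c$, let $\varrho_{E,c'}$ be the density of the image of the uniform law on $E$ under $F_0(\cdot,c')$. By the change-of-variables formula, $\varrho_{E,c'}\to\varrho_{E,c}$ almost everywhere as $c'\to c$. By Scheff\'e's lemma the convergence holds in $L^1$. Averaging over the thickness of a slab shows that $\varrho_l\to\varrho_{E,c}$ along the indices with $E_l=E\times\{c\}$.

Step functions on rational boxes are dense in $L^1(U_c)$, and taking images under $F_0(\cdot,c)$ is an isometry onto $L^1(O)$. Hence, for any $l_0\in\mathcal I$, the map
\[
\ell^1(\mathcal I\setminus\{l_0\})\to L^1(O),\qquad (x_l)\mapsto\sum_lx_l\varrho_l,
\]
sends the unit ball to a dense subset of the unit ball. Approximating a target and then each remainder to within half its norm shows that this map is onto.

\emph{The hidden function.} We may thus write $\varrho_{l_0}=\sum_{l\ne l_0}x_l\varrho_l$ with $\sum|x_l|<\infty$. Set $x_{l_0}=-1$ and $x_l=0$ outside $\mathcal I$. Then $g(l)=x_l/\pi_l$ is nonzero and integrable. Writing $s=\tilde s\circ F_0$ on $U$, every bounded $h$ satisfies
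\[
\E[g(L)h(s(M))]=\int_Oh(\tilde s)\sum_lx_l\varrho_l=0 .
\]
So $s(M)$ is not $L^1$-complete.
\end{proof}

\end{document}
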